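# How Gradient Descent Learns Symmetries: Lipschitz Control and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that controlling the Lipschitz constants of a deep ReLU ResNet with random-feature blocks makes its weight-decay objective tractable. For any dataset with bounded labels, every stationary point with small Lipschitz constants is within a constant factor of the best network obeying a stricter Lipschitz bound. The factor depends on neither the depth, the sample size nor the parameter norm. Projected gradient descent reaches this value with polynomial width in polynomially many steps.

We apply this to symmetry learning, where the target is $f^*=h^*\circ g^*$ for an unknown smooth quotient map $g^*$ and an unknown rough embedding $h^*$. Training all blocks jointly from zero attains the compositional rate in both phases of the problem. Under an explicit condition on the regularity of $h^*$ this remains true with label noise, where the rate is minimax optimal and every kernel method suffers from the curse of dimensionality. If $h^*$ is regular enough, plain gradient descent with a decreasing weight decay suffices.

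## 1 Introduction

Deep networks can learn a composition of functions at the rate of its hardest component (Schmidt-Hieber, 2020; Nagler & Langer, 2026). Jacot, Choi & Wen (2024), henceforth JCW, showed that nearly the same holds for infinitely wide networks if the norms and Lipschitz constants of their shallow blocks are controlled. Further norm-based guarantees appear in Jacot (2025) and Huang et al. (2026). The main example of JCW is symmetry learning: $f^*=h^*\circ g^*$, where $g^*$ is the smooth quotient map of an unknown symmetry and $h^*$ is a rough function of a few variables.

These guarantees concern global or nearly global minimizers of non-convex losses. JCW list this as their first limitation. They note that a constant-factor approximation of the regularized minimum would be enough, expect even that to be hard in general, and leave open when gradient descent (GD) provides it.

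Existing analyses of training do not answer this question. GD is known to attain optimal or nearly optimal rates on kernel and smoothness classes (Zhou et al., 2026; Kohler et al., 2026). Nonlinear features can be learned by layerwise training (Nichani et al., 2023; Daniely, 2026; Ren et al., 2026), and by joint training for certain polynomial or index models (Allen-Zhu & Li, 2023; Bruna, 2026). These works do not give the nonparametric rate for two unknown Sobolev functions. Wu & Maggioni (2026) construct efficient estimators for inner maps of a special geometric form, without training a network.

The closest results concern ResNets near the identity. Without regularization, they have no bad critical points in the linear case (Hardt & Ma, 2016), or when blocks may be perturbed by arbitrary functions (Bartlett et al., 2018). Barboni et al. (2021) prove that ResNets with kernel blocks converge to an interpolant, with constants that depend on the sample size and the separation of the data. Shamir (2018) and Yun et al. (2019) compare critical points with linear predictors. None of these compares the *norm* of the solution with the best possible norm, which is what norm-based rates require.

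### 1.1 Contribution

We study the variant of Accordion Networks, mentioned in a footnote of JCW, in which the output weights of every block are trained and the input weights are random.

We first prove the constant-factor guarantee for arbitrary data, over networks whose residual branches have small Lipschitz constants. It holds at every stationary point (Theorem 1) and after polynomially many steps of projected GD (Theorem 2).

We then consider $g^*:\mathbb R^d\to\mathbb R^k$ and an embedding $h^*:\mathbb R^k\to\mathbb R^m$, with regularities $\nu_g$ and $\nu_h$. We show that training from zero reaches a test error of order
$$\epsilon_N^2:=N^{-\min\left\{\frac{2\nu_g}{2\nu_g+d},\ \frac{2\nu_h}{2\nu_h+k}\right\}}$$
(Theorem 3). For the global minimizer at infinite width, JCW obtain the smaller exponent $\min\{\frac12,\frac{2\nu_g}{2\nu_g+d+3},\frac{2\nu_h}{2\nu_h+k+3}\}$. With label noise, no estimator improves on $\epsilon_N^2$, and no linear estimator improves on $N^{-2\nu_h/(2\nu_h+d)}$ (Proposition 4).

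## 2 Residual Accordion Networks

Let $\sigma$ be the ReLU and $p\ge1$ an integer. The network maps $[0,1]^d$ to $\mathbb R^m$ by
$$f=h_{L:1}\circ g,\qquad h_{j:\ell}=(\mathrm{id}+u_j)\circ\dots\circ(\mathrm{id}+u_\ell),$$
with $h_{L:L+1}=\mathrm{id}$. Its blocks have width $n$:
$$g(x)=\frac{\rho}{\sqrt n}\sum_{j=1}^nW_{0j}\,\sigma(\omega_{0j}\cdot(x,1))^p,\qquad u_\ell(z)=\frac1{\sqrt{nL}}\sum_{j=1}^nW_{\ell j}\,\sigma(\omega_{\ell j}\cdot(z,1)).$$
The $\omega_{\ell j}$ are independent uniform unit vectors, the $W_{\ell j}\in\mathbb R^m$ are trained, and $\rho>0$ is a fixed gain. For $p=1$ this is a ReLU network. A larger $p$ lets the first block exploit more smoothness.

At infinite width, a residual branch is $u(z)=\int\alpha(\omega)\sigma(\omega\cdot(z,1))\,d\omega$, where $d\omega$ is the uniform probability measure. Its norm $\|u\|$ is the least $L^2$ norm of such an $\alpha$. We define $\|g\|$ in the same way. For $\theta=(g,u_1,\dots,u_L)$, the counterpart of $\|W\|^2=\sum_{\ell,j}|W_{\ell j}|^2$ is
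$$\|\theta\|^2=\rho^{-2}\|g\|^2+L\sum_\ell\|u_\ell\|^2.$$
We measure Lipschitz constants by $[u]=|u(0)|+\mathrm{Lip}(u)$ and set
$$\mathcal C_\delta=\Big\{\theta:\ L\sum_\ell[u_\ell]^2\le\delta^2\Big\}.$$
We use the same notation at finite width. This set is convex. It leaves $g$ unconstrained, and at infinite width it contains branches of arbitrarily large norm.

### 2.1 Learning Setup

Given data $(x_i,y_i)_{i\le N}$, write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical inner product and norm. The objective is
$$F_\lambda(\theta)=\tfrac12\|f_\theta-y\|_N^2+\tfrac\lambda2\|\theta\|^2,$$
and $\hat F_\lambda(W)$ is its finite-width version. Training starts at $W=0$ and updates all blocks together:
$$W\leftarrow\mathrm{Proj}_{\mathcal C_\delta}\big(W-\eta\nabla\hat F_\lambda(W)\big),$$
with the convention $\sigma'(0)=0$. The projection is a semidefinite program with one constraint per linear region of each branch, so it has polynomial size for fixed $m$.

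As in JCW, predictions are clipped at test time. The test error is $\mathcal L(f)=\mathbb E|\gamma_B(f(x))-f^*(x)|^2$, where $\gamma_B$ is the projection onto the ball of radius $B$.

## 3 Optimization Bound for Deep Networks

### 3.1 Stationary Points

Call $\theta\in\mathcal C_\delta$ *stationary* if $\langle\nabla F_\lambda(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal C_\delta$. This includes every ordinary critical point in $\mathcal C_\delta$.

**Theorem 1.** *There are $\delta,C>0$, depending only on $m$ and $B$, with the following property. For all $L,N,\rho,\lambda>0$ and all data with $|y_i|\le B$, every stationary $\theta\in\mathcal C_\delta$ satisfies*
$$F_\lambda(\theta)\le C\inf_{\theta'\in\mathcal C_{\delta/C}}F_\lambda(\theta').$$

The proof combines two ideas. First, the equation $h(g(x))=y$ is linear in the pair $(g,h^{-1})$, as in the transformation models of Breiman & Friedman (1985). Moving in a straight line in these coordinates reduces the training error.

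This move changes variables inside the branches. Its tangent contains a term $\nabla u\,\psi$, which has one derivative less than $u$ and generally has infinite norm. The second idea is that the norm of $u$ nevertheless changes slowly, by the cancellation behind energy estimates for the Euler equations (Kato & Ponce, 1988):
$$|\langle u,\nabla u\,\psi\rangle|\le C\big(\mathrm{Lip}(\psi)\|u\|+\mathrm{Lip}(u)\|\psi\|\big)\|u\|.$$
Each term on the right contains a Lipschitz constant. This is why only those constants need to be small.

### 3.2 Gradient Descent

From now on $\delta$ is the constant of Theorem 1.

**Theorem 2.** *There is $a=a(d,m,p,B)$ with the following property. Let $\kappa\in(0,1)$ and $\mathcal M=2+L+\rho+\lambda+\lambda^{-1}+\kappa^{-1}$. Suppose $n\ge\mathcal M^a$, $\eta\le\mathcal M^{-a}$ and $T\ge\mathcal M^a/\eta$. Then with probability at least $1-\kappa$ over the $\omega_{\ell j}$, for all data with $|y_i|\le B$, the $T$-th iterate satisfies*
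$$\hat F_\lambda(W^T)\le C\inf_{\theta'\in\mathcal C_{\delta/C}}F_\lambda(\theta')+\kappa.$$

The trained network has finite width, while its competitors may be infinitely wide.

## 4 Breaking the Curse of Dimensionality with Gradient Descent

### 4.1 Symmetry Learning

Let $k\le\min\{d,m\}$ and $Q=[-2,2]^k$, and write $H^\nu=W^{\nu,2}$. We call a compactly supported $C^1$ map $h_0:\mathbb R^k\to\mathbb R^m$ an *embedding* if it is injective on $Q$ and has an injective derivative at every point of $Q$.

For $f^*=h^*\circ g^*$, injectivity of $h^*$ says that $g^*$ removes all the symmetries of $f^*$. If $m\ge2k+1$, embeddings are open and dense by Whitney's theorem. The experiments of JCW have $k=3$ and $m=20$. If $m=1$, embeddings are the links whose derivative does not vanish on $Q$.

The inputs $x_i$ are i.i.d. with density at most $D$. Given an embedding $h_0$, let $\mathcal F(h_0,c)$ be the set of $f^*=h^*\circ g^*$ such that:

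- $g^*:[0,1]^d\to Q$ satisfies $\|g^*\|_{H^{\nu_g}}\le D$, and $g^*(x)$ has density at most $D$;
- $\|h^*\|_{H^{\nu_h}(\mathbb R^k)}\le D$ and $\|h^*-h_0\|_{C^1}\le c$.

The map $h_0$ only serves to make the constants uniform. The network is not given $h_0$, and the choice $h_0=h^*$ covers any individual embedding.

The labels are $y_i=f^*(x_i)+\xi_i$, with independent pairs $(x_i,\xi_i)$. We assume $\mathbb E[\xi_i|x_i]=0$, $\mathbb E[e^{|\xi_i|^2/B^2}|x_i]\le2$ and $B\ge\|h_0\|_\infty+1$.

**Theorem 3.** *Let $1\le\nu_g\le p+\frac{d+1}2$ and $1\le\nu_h\le\frac{k+3}2$. Assume one of the following:*

*(a) there is no noise;*

*(b) $\nu_h\ge\max\{\frac32,1+\frac k3\}$ and $p>\frac{d-1}2$;*

*(c) $\nu_h=\frac{k+3}2$.*

*For every embedding $h_0$ there are constants $c,a,C_*$, and for every large $N$ a gain $\rho$ and a sequence of $O(\log N)$ weight decays, each half the previous one, such that the following holds. Take any $L\ge1$, $n\ge(NL)^a$ and $\eta\le(NL)^{-a}$. Run at least $(NL)^a/\eta$ steps with each weight decay in turn. Then for every $f^*\in\mathcal F(h_0,c)$, with probability at least $1-1/N$, the final network satisfies*
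$$\mathcal L(f_W)\le C_*\epsilon_N^2.$$
*In case (c), if also $\|h^*-h_0\|_{H^{\nu_h}}\le c$, the gain and weight decays can be chosen so that the projection is never active. The algorithm is then plain GD with weight decay.*

Case (a) is the setting of JCW. It covers both phases, in which either $g^*$ or $h^*$ is the harder function, already for $p=1$.

### 4.2 Optimality

An estimator is *linear* if $\hat f=\sum_iA_i(\cdot)y_i$, where the $A_i$ depend only on the inputs. Kernel ridge regression and GD on a linearized network started at the zero function are examples.

**Proposition 4.** *Let $x$ be uniform, the noise standard Gaussian, and $\nu_g,\nu_h\ge1$. Let $h_0\in H^{\nu_h}$ be an embedding, $D$ large enough and $c>0$. There is $c'>0$ such that $\sup_{f^*\in\mathcal F(h_0,c)}\mathbb E\|\hat f-f^*\|_{L^2}^2$ is at least $c'\epsilon_N^2$ for every estimator, and at least $c'N^{-2\nu_h/(2\nu_h+d)}$ for every linear estimator.*

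The proofs of these bounds use standard techniques; see Schmidt-Hieber (2020) for a related separation. They show that cases (b) and (c) are minimax optimal, without logarithmic factors.

For example, take $p=k=m=L=1$, $\nu_h=2$ and $\nu_g=\frac{d+3}2$. Plain GD on a ReLU network with two hidden layers attains $N^{-(d+3)/(2d+3)}\le N^{-1/2}$. No linear estimator does better than $N^{-4/(4+d)}$.

**Feature learning:** Residual branches with small Lipschitz constants do not put the network in a kernel regime. Their input $g(x)$ starts at zero and moves by order one. It ends close to $h_{L:1}^{-1}\circ h^*\circ g^*$, which is a quotient map of the unknown symmetry.

**Lipschitz constant vs norm:** JCW suggest that large learning rates may control Lipschitz constants implicitly. By Theorem 1, any mechanism that keeps a convergent run inside $\mathcal C_\delta$ also gives the constant-factor guarantee. A theorem restricted to small norms would not cover $\nu_h<\frac{k+3}2$, where the norms of our approximating networks grow polynomially in $N$.

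**Impact of depth:** The approximation factor and the constant in the rate are independent of $L$. Additional blocks only increase the required width and number of steps, polynomially.

**Limitations:** The input weights of the blocks are frozen. We treat compositions of two functions with an embedding outside, whereas JCW allow any number of arbitrary Lipschitz components. The constants and the degree of the polynomials depend on the dimensions, and the hyperparameters depend on the class. With noise we do not cover the roughest links. Without noise we do not claim that $\epsilon_N^2$ is optimal.

## 5 Conclusion

Lipschitz constants entered the theory of compositional learning to control generalization. We have shown that they also control the optimization landscape of ResNets with random-feature blocks. As a result, joint training by GD learns unknown nonlinear symmetries at the compositional rate. Whether it can do so for non-injective outer functions remains open.

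---

# Appendix

The proofs are arranged in five sections:

1. Section A studies the ReLU norm under changes of variables.
2. Section B constructs a descent path and proves Theorem 1.
3. Section C passes to finite width and proves Theorem 2.
4. Section D proves Theorem 3.
5. Section E proves Proposition 4.

Put $s=\frac{m+3}2$, $s_0=p+\frac{d+1}2$ and $s_1=\frac{k+3}2$. Let $\mathbb B_r$ be the centered ball of radius $r$ in $\mathbb R^m$. Let $R=C_0(B+1)$, where the absolute constant $C_0\ge10$ is fixed in Lemma 11. Constants $C$ may change from line to line and never depend on $N$ or $L$.

## A Changes of Variables

The Cauchy–Schwarz inequality gives
$$[u]\le2\|u\|,\qquad|\nabla u(z)-\nabla u(z')|\le\|u\|\,|z-z'|^{1/2}.\tag{1}$$
The second bound uses that a random hyperplane separates $(z,1)$ from $(z',1)$ with probability at most $|z-z'|$.

Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\bar z=(z,1)/\langle z\rangle\in\mathbb S^m$. By the Funk–Hecke formula (Bach, 2017, Appendix D), the scalar functions of finite norm are
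$$u(z)=\langle z\rangle\big(U(\bar z)+v\cdot\bar z\big),\qquad\|u\|^2=\|PU\|_{L^2}^2+c_m|v|^2,$$
with $U\in H^s(\mathbb S^m)$ even. Here $P$ multiplies the harmonics of degree $j$ by a constant times $\Gamma(\frac{j+m+2}2)/|\Gamma(\frac{j-1}2)|$.

This decomposition is unique. Indeed, if $u=0$, parity on the equator forces $U$ to be a multiple of the absolute value of the last coordinate. Since $U\in C^1$, it vanishes.

It follows that for every ball $Z$,
$$\|u\|_{H^s(Z)}\le C_Z\|u\|,\qquad\text{and}\qquad\|u\|\le C_Z\|u\|_{H^s}\ \text{ if }\ \mathrm{supp}\,u\subset Z.\tag{2}$$
The same formula for $\sigma^p$ shows that $\|g\|$ is equivalent to the norm of $H^{s_0}([0,1]^d)$.

By Stirling's expansion, the multiplier of $P$ is a symbol of order $s$. Hence $P$ is a pseudodifferential operator of order $s$ (Strichartz, 1972). Such operators satisfy the Kato–Ponce inequality (Taylor, 1991, §3.6, applied in charts):
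$$\|P(XY)-X\,PY\|_{L^2}\le C\big(\|X\|_{C^1}\|Y\|_{H^{s-1}}+\|X\|_{H^s}\|Y\|_\infty\big).\tag{3}$$

**Lemma 5.** *Let $\psi$ be supported in a ball $Z$, with $\mathrm{Lip}(\psi)\le\frac14$. Let $\Theta$ be $\mathrm{id}+\psi$ or its inverse. Then $\|\Theta-\mathrm{id}\|\le C_Z\|\psi\|$, and for all $u$,*
$$\|u\circ\Theta\|\le(1+C_Z\mathrm{Lip}(\psi))\|u\|+C_Z\mathrm{Lip}(u)\|\psi\|.$$

*Proof.* We may assume that $\psi$ and $U$ are smooth. The general case follows by approximation, using (1) and the lower semicontinuity of the norm under pointwise limits.

We first prove
$$|\langle u,\nabla u\,\psi\rangle|\le C\big(\mathrm{Lip}(\psi)\|u\|+\mathrm{Lip}(u)\|\psi\|\big)\|u\|.\tag{4}$$
It suffices to treat scalar $u$. For compactly supported $\varphi$, let $\varphi^\sharp$ be the even function on the sphere with $\varphi^\sharp(\pm\bar z)=\varphi(z)$. Take $\beta\in C_c^\infty$ equal to $1$ on $Z$, and put $Y_j=(\beta\,\partial_ju/\langle z\rangle)^\sharp$. Then
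$$\langle u,\nabla u\,\psi\rangle=\sum_j\langle PU,P(\psi_j^\sharp Y_j)\rangle_{L^2}.$$

We have $\|Y_j\|_\infty\le C\,\mathrm{Lip}(u)$ and $\|Y_j\|_{H^{s-1}}\le C\|u\|$. By (3), replacing $P(\psi_j^\sharp Y_j)$ with $\psi_j^\sharp PY_j$ costs at most the right side of (4).

Next, $Y_j=X_jU+Y_j'$, where $X_j$ is the smooth vector field induced by $\beta\partial_j$ on both hemispheres, and $\|Y_j'\|_{H^s}\le C\|u\|$. The commutator of $P$ and $X_j$ has order $s$, so $\|PY_j-X_jPU\|_{L^2}\le C\|u\|$. This error is multiplied by $\|\psi\|_\infty\le C\,\mathrm{Lip}(\psi)$. The remaining term is
$$\langle PU,\psi_j^\sharp X_jPU\rangle=-\tfrac12\int\mathrm{div}(\psi_j^\sharp X_j)\,(PU)^2,$$
which is at most $C\,\mathrm{Lip}(\psi)\|u\|^2$ in absolute value. This proves (4).

Now allow $\mathrm{Lip}(\psi)\le\frac13$. For $t\in[0,1]$ put $u_t=u\circ(\mathrm{id}+t\psi)^{-1}$ and $\psi_t=\psi\circ(\mathrm{id}+t\psi)^{-1}$. Then $\psi_t$ is supported in $Z$, both Lipschitz constants grow by a factor of at most $\frac32$, and $\partial_tu_t=-\nabla u_t\,\psi_t$. By (4),
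$$\tfrac d{dt}\|u_t\|\le C\,\mathrm{Lip}(\psi)\|u_t\|+C\,\mathrm{Lip}(u)\|\psi_t\|.$$
Taking $u=\psi$ gives $\|\psi_t\|\le C\|\psi\|$. Grönwall's inequality then gives the claims for $(\mathrm{id}+\psi)^{-1}=\mathrm{id}-\psi_1$.

If $\mathrm{Lip}(\psi)\le\frac14$, then $\mathrm{Lip}(\psi_1)\le\frac13$. Applying the result to $-\psi_1$ gives the claims for $\mathrm{id}+\psi$. ∎

Fix a smooth cutoff $\tilde\chi$ with values in $[0,1]$, equal to $1$ on $\mathbb B_{4R}$ and supported in $\mathbb B_{5R}$. Define $\tilde h_{j:\ell}$ like $h_{j:\ell}$, with the branches $\tilde\chi u_\ell$.

**Lemma 6.** *Let $\delta'$ be small in terms of $m,B$, and let $\theta\in\mathcal C_{\delta'}$. Then $h_{j:\ell}$ and $\tilde h_{j:\ell}$ move each $z$ by at most $2\delta'(1+|z|)$, and they agree on $\mathbb B_{3R}$. Both differ from the identity by a $C\delta'$-Lipschitz map. Moreover $\|\tilde h_{L:\ell}-\mathrm{id}\|\le C\|\theta\|$.*

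*Proof.* We have $\sum_\ell[u_\ell]\le\delta'$ and $|u_\ell(z)|\le[u_\ell](1+|z|)$, which gives all but the last claim.

Put $a_\ell=\tilde h_{L:\ell}-\mathrm{id}$, so that $a_\ell=\tilde\chi u_\ell+a_{\ell+1}\circ(\mathrm{id}+\tilde\chi u_\ell)$. By (2) and Lemma 5,
$$\|a_\ell\|\le(1+C[u_\ell])\|a_{\ell+1}\|+C\|u_\ell\|.$$
Hence $\|a_\ell\|\le C\sum_j\|u_j\|\le C\|\theta\|$. ∎

In particular, for $h=h_{L:1}$ or $h=\tilde h_{L:1}$,
$$|z|\ge R/2\ \text{ and }\ |y|\le B\quad\Longrightarrow\quad\tfrac12|z|\le|h(z)-y|\le3|z|.\tag{5}$$

The next lemma turns a rough embedding into a smooth one by a small change of the output coordinates.

**Lemma 7.** *For every embedding $h_0$ there are $c_0,C$ such that the following holds whenever $h,\phi\in H^{s_1}(\mathbb R^k)$ are within $c_0$ of $h_0$ in $C^1$.*

*(i) There is $w$, supported in $\mathbb B_R$, with $(\mathrm{id}-w)\circ h=\phi$ on $Q$ and*
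$$[w]\le C\|h-\phi\|_{C^1},\qquad\|w\|\le C\|h-\phi\|_{H^{s_1}}+C\|h-\phi\|_{C^1}(1+\|h\|_{H^{s_1}}).$$

*(ii) If $a$ is $1$-Lipschitz and supported in $\mathbb B_{5R}$, then $\|a\circ h\|_{H^{s_1}(Q)}\le C(1+\|a\|+\|h\|_{H^{s_1}})$.*

*Proof.* For $(z,t)\in\mathbb R^k\times\mathbb R^{m-k}$, let $Ev(z,t)=e^{-|t|^2/2}\,\mathbb E\,v(z+Yt)$, where $Y$ is a standard Gaussian matrix. Then $Ev(z,0)=v(z)$, and $E$ is bounded on $C^1$. The Fourier transform of $Ev$ in $z$ is $\hat v(\xi)e^{-\langle\xi\rangle^2|t|^2/2}$, so $E$ is also bounded from $H^{s_1}$ to $H^s$. We multiply $E$ by a fixed compactly supported cutoff equal to $1$ near $Q\times\{0\}$.

Given $z_j\in Q$, choose affine coordinates on $\mathbb R^m$ in which the first-order Taylor polynomial of $h_0$ at $z_j$ is $z\mapsto(z,0)$. Let $O_j$ be a small open ball around $z_j$. Let $v_j$ be $h(z)-(z,0)$ times a cutoff that equals $1$ on $O_j$ and is supported in the doubled ball.

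Choosing first $O_j$ and then $c_0$ small makes $\mathrm{Lip}(Ev_j)\le\frac14$. The map $\Theta_j=\mathrm{id}+Ev_j$ satisfies $\Theta_j(z,0)=h(z)$ on $O_j$, and $\|Ev_j\|\le C(1+\|h\|_{H^{s_1}})$. Finitely many $O_j$ cover $Q$. By (2), the affine changes only affect constants.

Claim (ii) follows by applying Lemma 5 and the trace theorem to each $a\circ\Theta_j$.

For (i), injectivity implies that the open sets $\mathbb R^m\setminus h_0(Q\setminus O_j)$ cover $h_0(Q)$. Take smooth $\beta_j$, compactly supported in these sets and in $\mathbb B_R$, that sum to $1$ near $h_0(Q)$. Put
$$w=\sum_j\beta_j\cdot\big(E(h-\phi)\big)\circ\Theta_j^{-1}.$$
For small $c_0$ and $z\in Q$, we have $\sum_j\beta_j(h(z))=1$, and $\beta_j(h(z))\ne0$ implies $z\in O_j$. Thus $w(h(z))=h(z)-\phi(z)$. The bounds follow from Lemma 5. ∎

## B The Descent Path

A *comparison pair of size $S$* is a pair $(\bar g,w)$ such that $w$ is supported in $\mathbb B_R$, $[w]\le\delta/4$ and $\|\bar g\|/\rho+\|w\|\le S$. It represents the implicit model $y-w(y)=\bar g(x)$.

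**Lemma 8.** *There are $\delta,C$, depending only on $m,B$, such that the following holds. Let $(\bar g,w)$ be a comparison pair of size $S$, and let $\theta\in\mathcal C_{\delta'}$ with $\delta\le\delta'\le2\delta$. For $\tau\in(0,1]$ there is $\theta^\tau\in\mathcal C_{(1-\tau/4)\delta'}$ with*
$$\|\theta^\tau\|\le(1-\tau/2)\|\theta\|+C\tau S,\tag{6}$$
$$\|Df_\theta[\theta-\theta^\tau]-\tau V\|_\infty\le CL(1+\|\theta\|+S)\,\tau^{3/2}.\tag{7}$$
*Here $Df_\theta$ is the derivative in $\theta$, and $V$ does not depend on $\tau$. With $f=f_\theta$,*
$$V=\nabla h_{L:1}(g)\big(f-w(f)-\bar g\big)\quad\text{wherever }|g|\le R.\tag{8}$$
*For every $x$ and every $|y|\le B$,*
$$|V(x)-(f(x)-y)|\le\tfrac14|f(x)-y|+2|y-w(y)-\bar g(x)|.\tag{9}$$

*Proof.* Let $\chi$ be a smooth cutoff equal to $1$ on $\mathbb B_{2R}$ and supported in $\mathbb B_{3R}$. Define
$$\psi_\ell=h_{L:\ell}-\mathrm{id}-\tfrac{L-\ell+1}L\,w\circ h_{L:\ell},\qquad v_\ell=(1-\tau)u_\ell+\tfrac\tau L\,w\circ h_{L:\ell},$$
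so that $\psi_{L+1}=0$. The path is
$$g^\tau=(1-\tau)g+\tau\bar g,\qquad u_\ell^\tau=v_\ell\circ(\mathrm{id}+\tau\chi\psi_\ell)^{-1}.$$

*Lipschitz constants.* Lemma 6 gives $[\chi\psi_\ell]\le C\delta$ and $[w\circ h_{L:\ell}]\le\delta/2$. Therefore
$$\Big(L\sum_\ell[v_\ell]^2\Big)^{1/2}\le(1-\tau/2)\delta',\qquad[u_\ell^\tau]\le(1+C\tau\delta)[v_\ell].$$
For small $\delta$, this gives $\theta^\tau\in\mathcal C_{(1-\tau/4)\delta'}$.

*Norm.* Neither $w\circ h_{L:\ell}$ nor $\chi\psi_\ell$ changes when $h$ is replaced by $\tilde h$. Lemmas 5 and 6 give
$$\|w\circ h_{L:\ell}\|\le C(S+\delta\|\theta\|),\qquad\|\chi\psi_\ell\|\le C(S+\|\theta\|).$$
Lemma 5 then gives
$$\|u_\ell^\tau\|\le(1+C\tau\delta)\Big((1-\tau)\|u_\ell\|+\tfrac{C\tau}L(S+\delta\|\theta\|)\Big)+C\tau[v_\ell](S+\|\theta\|).$$
Minkowski's inequality over the blocks yields $\|\theta^\tau\|\le(1-\tau+C\tau\delta)\|\theta\|+C\tau S$. This implies (6).

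*Derivative.* By (1), $u_\ell-u_\ell^\tau$ is uniformly within $C(1+\|\theta\|+S)\tau^{3/2}$ of $\tau t_\ell$, where
$$t_\ell=u_\ell-\tfrac1L\,w\circ h_{L:\ell}+\chi\,\nabla u_\ell\,\psi_\ell.$$
Write $z_0=g(x)$ and $z_\ell=h_{\ell:1}(z_0)$. The chain rule gives (7) with
$$V=\nabla h_{L:1}(z_0)(g-\bar g)+\sum_\ell\nabla h_{L:\ell+1}(z_\ell)\,t_\ell(z_{\ell-1}).$$

By definition, $\psi_\ell-\psi_{\ell+1}\circ(\mathrm{id}+u_\ell)=u_\ell-\frac1Lw\circ h_{L:\ell}$. If $\chi$ is replaced by $1$, the $\ell$-th summand therefore equals
$$\nabla h_{L:\ell}(z_{\ell-1})\psi_\ell(z_{\ell-1})-\nabla h_{L:\ell+1}(z_\ell)\psi_{\ell+1}(z_\ell).$$
These terms telescope to $\nabla h_{L:1}(z_0)\psi_1(z_0)$, and $\psi_1(z_0)=f-g-w(f)$. If $|g|\le R$, all $z_\ell$ lie in $\mathbb B_{2R}$, which proves (8).

If $|g|>R$, the cutoff changes $V$ by at most $C\delta^2|g|$. By (5) this is at most $C\delta^2|f-y|$. In both cases, (9) follows from $|\nabla h_{L:1}-I|\le C\delta$ and
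$$f-w(f)-\bar g=(f-y)-(w(f)-w(y))+(y-w(y)-\bar g).\qquad∎$$

**Proof of Theorem 1.** Given $\theta'\in\mathcal C_{\delta/C}$, set $\bar g=g'$. Let $w$ be $\mathrm{id}-(\tilde h'_{L:1})^{-1}$ times a cutoff equal to $1$ on $\mathbb B_B$ and supported in $\mathbb B_R$. For large $C$, Lemmas 5 and 6 show that this is a comparison pair of size $S\le C\|\theta'\|$.

Put $b_i=y_i-w(y_i)-\bar g(x_i)=(h'_{L:1})^{-1}(y_i)-g'(x_i)$. Then $|b_i|\le2|y_i-f_{\theta'}(x_i)|$, so
$$\|b\|_N^2+\lambda S^2\le CF_\lambda(\theta').\tag{10}$$
By (9),
$$\langle f-y,V\rangle_N\ge\tfrac12\|f-y\|_N^2-4\|b\|_N^2.\tag{11}$$
By (6), there is $C_1=C_1(m,B)$ with
$$\langle\theta,\theta-\theta^\tau\rangle\ge\|\theta\|(\|\theta\|-\|\theta^\tau\|)\ge\tau\big(\tfrac14\|\theta\|^2-C_1S^2\big).\tag{12}$$
Stationarity gives $\langle\nabla F_\lambda(\theta),\theta-\theta^\tau\rangle\le0$. Divide by $\tau$ and let $\tau\to0$, using (7):
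$$0\ge\langle f-y,V\rangle_N+\lambda\big(\tfrac14\|\theta\|^2-C_1S^2\big)\ge\tfrac12F_\lambda(\theta)-CF_\lambda(\theta').\qquad∎$$

## C Gradient Descent at Finite Width

**Lemma 9.** *There is $c>0$ such that, with $\zeta=Cn^{-c}$, the following holds with probability at least $1-(L+1)\zeta$. There are linear contractions $\iota:W\mapsto\theta$ and $\jmath:\theta\mapsto W$ that change each block by at most $(1+\rho)\zeta$ times the norm of their argument. Changes are measured in $\|\cdot\|_\infty$ for $g$, and in $[\cdot]$ for the branches.*

*Proof.* Consider one block. The expected Wasserstein distance between the empirical measure of the $\omega_j$ and the uniform measure is polynomially small in $n$ (Fournier & Guillin, 2015). By Markov's inequality, outside an event of polynomially small probability, the sphere has a partition into cells $A_j$ of measure $1/n$ with
$$\sum_j\int_{A_j}|\omega-\omega_j|\,d\omega\le n^{-4c}.$$

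Let $\iota$ use the density $\alpha=\sqrt nW_j$ on $A_j$. Let $\jmath$ use $W_j=\sqrt n\int_{A_j}\alpha$, where $\alpha$ is the density of least norm. Both maps are contractions. In both cases the finite block is obtained from the integral by replacing $\omega\in A_j$ with $\omega_j$ inside the activation.

For any $z$, this replacement changes $\sigma'(\omega\cdot\bar z)$ only if $|\omega\cdot\bar z|\le n^{-2c}$ or $|\omega-\omega_j|\ge n^{-2c}$. That set has measure at most $Cn^{-2c}$. The Cauchy–Schwarz inequality now bounds the change of the Jacobian at every $z$. The values at $0$, and the first block, are handled in the same way, since the activations are Lipschitz in $\omega$ there. ∎

Fix a comparison pair of size $S$. For finite-width weights $W$, put $\theta=\iota W$, let $V$ be given by Lemma 8, and define
$$\tilde F(W)=\tfrac12\|f_\theta-y\|_N^2+\tfrac\lambda2\|W\|^2,\qquad\mathcal D(W)=\langle f_\theta-y,V\rangle_N+\lambda\big(\tfrac14\|W\|^2-C_1S^2\big).$$

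**Lemma 10.** *Let $K,\kappa>0$ and $\mathcal M=2+L+\rho+\lambda+K+S+\|y\|_N+\kappa^{-1}$. There is $a=a(d,m,p,B)$ such that the following holds on the event of Lemma 9 if $\eta,\zeta\le\mathcal M^{-a}$. Let $W\in\mathcal C_\delta$ with $\|W\|\le K$, and let $W^+$ be the next iterate.*

*(i) We have $\theta\in\mathcal C_{2\delta}$. The step has length at most $\kappa$, before and after projection. Each of $\|f_W-f_\theta\|_\infty$, $|\hat F_\lambda(W)-\tilde F(W)|$ and $\tilde F(W^+)-\tilde F(W)$ is at most $\kappa$.*

*(ii) If $\mathcal D(W)\ge\kappa$, then $\tilde F(W^+)\le\tilde F(W)-\eta\mathcal M^{-a}$.*

*Proof.* Let $M$ denote any fixed power of $\mathcal M$ whose exponent does not depend on $a$. Lemma 9 gives $\theta\in\mathcal C_{\delta+M\zeta}$.

All activations are at most $M$, and all products of block Jacobians are bounded. Suppose that every block of $\theta$ is changed by at most $t\le1$, in the sense of Lemma 9. Then the activations change by at most $Mt$. By (1), the Jacobians along the forward pass change by at most $M\sqrt t$.

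Hence $\nabla\tilde F$ is bounded by $M$ and is $\frac12$-Hölder with constant $M$ on $\mathcal C_\delta\cap\{\|W\|\le K+1\}$. Also, $\hat\nabla=\nabla\hat F_\lambda(W)$ is within $M\sqrt\zeta$ of $\nabla\tilde F(W)$. This gives (i), as well as
$$\tilde F(W^+)-\tilde F(W)\le\langle\hat\nabla,W^+-W\rangle+\eta M(\sqrt\zeta+\sqrt\eta).\tag{13}$$

For (ii), put $W^\tau=\jmath\theta^\tau$. By Lemmas 8 and 9, $W^\tau\in\mathcal C_\delta$ if $\zeta\le\tau/M$. Both maps are contractions, so (6) and (12) hold with $W,W^\tau$ in place of $\theta,\theta^\tau$. With (7), this gives
$$\langle\hat\nabla,W-W^\tau\rangle\ge\tau\mathcal D(W)-M(\tau^{3/2}+\sqrt\zeta).$$
Fix $\tau$ to be a sufficiently large negative power of $\mathcal M$. For large $a$, the right side is then at least $\tau\kappa/2$.

The point $W^+$ minimizes $\langle\hat\nabla,W'-W\rangle+\|W'-W\|^2/(2\eta)$ over $W'\in\mathcal C_\delta$. Compare it with $W'=W+t(W^\tau-W)$, where $\|W^\tau-W\|\le M$ and $t=\eta\tau\kappa/(2M^2)$. This gives
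$$\langle\hat\nabla,W^+-W\rangle\le-\eta\tau^2\kappa^2/(8M^2).$$
For large $a$, (13) proves (ii). ∎

**Proof of Theorem 2.** Choose $\theta'$ within $\kappa$ of the infimum, with $F_\lambda(\theta')\le F_\lambda(0)\le B^2/2$. Use the comparison pair from the proof of Theorem 1. By (10) and (11),
$$\mathcal D(W)\ge\tfrac12\tilde F(W)-CF_\lambda(\theta').$$

By Lemma 10, $\tilde F$ drops by $\eta\mathcal M^{-a}$ at each step while it exceeds $2CF_\lambda(\theta')+2\kappa$. Afterwards it never exceeds that level by more than $\kappa$.

In particular $\tilde F\le C$ throughout. By induction the lemma applies at every step, with $K^2,S^2\le C/\lambda$. The level is reached within $B^2\mathcal M^a/\eta$ steps. Rescaling $\kappa$ and enlarging $a$ finishes the proof. ∎

## D Generalization of Gradient Descent

Write $\epsilon=\epsilon_N$, so that $\epsilon^{-d/\nu_g}$ and $\epsilon^{-k/\nu_h}$ are at most $N\epsilon^2$. Constants $C_*$ may depend on all the parameters of the class, but not on $f^*$, $N$ or $L$.

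### D.1 The comparison pair

Let $h_\epsilon$ be the smooth low-pass filtering of $h^*$ at frequency $\epsilon^{-1/\nu_h}$. If $\nu_h=s_1$, take $h_\epsilon=h^*$ instead. Then
$$\|h_\epsilon-h^*\|_{L^2}\le C_*\epsilon,\qquad\|h_\epsilon\|_{H^{s_1}}\le C_*\epsilon^{1-s_1/\nu_h},\qquad\|h_\epsilon-h_0\|_{C^1}\le Cc+o(1).$$
Fix $\phi\in C_c^\infty$ within $c$ of $h_0$ in $C^1$. For small $c$ and large $N$, Lemma 7 gives $w$ with
$$(\mathrm{id}-w)\circ h_\epsilon=\phi\ \text{ on }Q,\qquad[w]\le\delta/4,\qquad\|w\|\le S/2,\qquad S:=C_*\epsilon^{1-s_1/\nu_h}.$$
Under the last hypothesis of Theorem 3, we take $\phi$ within $c$ of $h_0$ in $H^{s_1}$ as well. Then $S$ can be any prescribed positive constant, provided $c$ is small enough.

Composition with a smooth function maps bounded sets of $H^{\nu_g}\cap L^\infty$ to bounded sets (Runst & Sickel, 1996, §5.3). Extending $\phi\circ g^*$ to $\mathbb R^d$ and filtering it therefore gives $\bar g$ with
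$$\|\bar g\|_\infty\le C_*,\qquad\|\bar g-\phi\circ g^*\|_{L^2}\le C_*\epsilon,\qquad\|\bar g\|\le C_*\epsilon^{1-s_0/\nu_g}.$$
Choose $\rho=C_*\epsilon^{1-s_0/\nu_g}/S$, so that $(\bar g,w)$ is a comparison pair of size $S$.

Put
$$\bar f=h_\epsilon\circ g^*,\qquad b=\bar f-w(\bar f)-\bar g=\phi\circ g^*-\bar g,\qquad e=f_\theta-\bar f.$$
We have $|\bar f|\le B$. The functions $b$ and $\bar f-f^*$ are bounded, and the density assumptions bound their mean squares by $C_*\epsilon^2$. By Bernstein's inequality, with probability at least $1-2e^{-N\epsilon^2}$,
$$\|b\|_N+\|\bar f-f^*\|_N\le C_*\epsilon.\tag{14}$$

### D.2 Uniform deviations

**Lemma 11.** *Let $K$ be a constant multiple of $S$. For large $N$, with probability at least $1-\frac1{2N}$, we have (14), $\|\xi\|_N\le C$, and for all $\theta\in\mathcal C_{2\delta}$ with $\|\theta\|\le K$,*
$$|\langle y-\bar f,e\rangle_N|+|\langle y-\bar f,V\rangle_N|\le\tfrac18\|e\|_N^2+C_*\epsilon^2,\tag{15}$$
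$$\mathcal L(f_\theta)\le C_*(\|e\|_N^2+\epsilon^2).\tag{16}$$

*Proof.* We use the following bound of Birman & Solomyak (1967). For $\nu>j/2$, a ball of radius $A$ in $H^\nu$ of a $j$-dimensional cube has sup-norm metric entropy at most $C(A/t)^{j/\nu}$ at scale $t$.

*Step 1: reduction to dimension $k$.* Put $a=\tilde h_{L:1}-\mathrm{id}$ and $q=(\mathrm{id}+a)^{-1}\circ\bar f$. By Lemmas 5–7, the triple $(g,q,a)$ lies in the set $\mathcal T$ defined by:

- $\|g\|_{H^{s_0}}\le C_*\epsilon^{1-s_0/\nu_g}$;
- $q=q_0\circ g^*$ with $\|q_0\|_{H^{s_1}(Q)}\le C_*\epsilon^{1-s_1/\nu_h}$;
- $\mathrm{supp}\,a\subset\mathbb B_{5R}$, $\mathrm{Lip}(a)\le\frac14$ and $\|a\|\le CK$.

For any triple in $\mathcal T$, define
$$\tilde e=g-q+a(g)-a(q),\qquad\tilde V=(I+\nabla a(g))\big(\tilde e-w(\bar f+\tilde e)+w(\bar f)+b\big).$$
Note that $\frac34|g-q|\le|\tilde e|\le\frac54|g-q|$.

For the triple of $\theta$, (8) gives $(\tilde e,\tilde V)=(e,V)$ wherever $|g|\le R$. By (5) and (9), we have everywhere
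$$|g-q|\le8|e|,\qquad|\tilde e|+|V|+|\tilde V|\le20(|e|+|b|).\tag{17}$$

*Step 2: proof of (16).* By (5), $|\gamma_B(f_\theta)-\bar f|\le\frac54\min\{|g-q|,2B\}$. The pairs $(g,q)$ have a sup-norm $\epsilon$-net of log-cardinality at most $C_*N\epsilon^2$. Apply the multiplicative Chernoff bound to $\min\{|g-q|,2B\}^2$ on this net. It gives, uniformly,
$$\mathbb E\min\{|g-q|,2B\}^2\le C\|g-q\|_N^2+C_*\epsilon^2.$$
With (17), this proves (16).

For (15), write $y-\bar f=\xi+(f^*-\bar f)$. By (14) and (17), the second part contributes at most $C_*\epsilon(\|e\|_N+\epsilon)$. This settles case (a). For the noise we condition on the inputs.

*Step 3: points with $|g|>R$.* For a fixed index set $O$, the Chernoff bound gives $\sum_O|\xi_i|^2\le B^2(|O|+t)$ with probability at least $1-e^{-t}$. Taking all indices bounds $\|\xi\|_N$.

We also apply this with $t=C_*N\epsilon^2$ to all sets $O=\{i:|g'(x_i)|>R-1\}$, where $g'$ ranges over a sup-norm $1$-net of the functions $g$. If $g'$ covers $g$, then $O$ contains every $i$ with $|g(x_i)|>R$. By (5), $|e|\ge R/4$ on $O$, so $|O|\le16N\|e\|_N^2/R^2$.

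By (17) and Cauchy–Schwarz, replacing $(e,V)$ with $(\tilde e,\tilde V)$ in the noise terms costs at most
$$C'B\big(\|e\|_N/R+C_*\epsilon\big)\big(\|e\|_N+C_*\epsilon\big),$$
where $C'$ is absolute. Fix $C_0$ so that $C'B/R\le\frac1{32}$.

*Step 4: chaining.* Let $r\ge\max\{\epsilon,\|b\|_N\}$, and restrict $\mathcal T$ to $\|g-q\|_N\le r$. Then $\|\tilde e\|_N,\|\tilde V\|_N\le Cr$. For two such triples, (1) bounds both $\|\tilde e-\tilde e'\|_N$ and $\|\tilde V-\tilde V'\|_N$ by
$$C\Big(\|g-g'\|_\infty+\|q-q'\|_\infty+r\,\mathrm{Lip}(a-a')+rK\|g-g'\|_\infty^{1/2}\Big).$$

For $t\in[\epsilon,1]$, cover $g$ at scale $\min\{\epsilon t,t^2/K^2\}$, $q$ at scale $\epsilon t$, and $\nabla a\in H^{s-1}$ at scale $t$. This covers $\tilde e$ and $\tilde V$ at scale $Crt$, with log-cardinality at most
$$C_*\Big(\epsilon^{-d/\nu_g}\max\{t^{-1},\epsilon K^2t^{-2}\}^{d/s_0}+\epsilon^{-k/\nu_h}t^{-k/s_1}+(K/t)^{\frac{2m}{m+1}}\Big).$$

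Recall that $K^2\le C_*\epsilon^{2-(k+3)/\nu_h}$.

- In case (b), the three hypotheses give $K^2\le C_*\epsilon^{-k/\nu_h}$, $\epsilon K^2\le C_*$ and $d/s_0<1$.
- In case (c), $K\le C_*$ and $\epsilon t^{-2}\le t^{-1}$.

In both cases the log-cardinality is at most $C_*N\epsilon^2t^{-\beta}$ for some $\beta<2$.

Dudley's inequality for sub-Gaussian processes, truncated at $t=\epsilon$, now gives with probability at least $1-Ce^{-N\epsilon^2}$
$$\sup\big(|\langle\xi,\tilde e\rangle_N|+|\langle\xi,\tilde V\rangle_N|\big)\le Cr\epsilon\|\xi\|_N+C_*r\epsilon\Big(1+\int_0^1t^{-\beta/2}dt\Big)\le C_*r\epsilon.$$

Take a union bound over the $O(\log N)$ relevant dyadic values of $r$. By (17), we may use $r\le C_*(\|e\|_N+\epsilon)$. The left side of (15) is therefore at most $\frac1{32}\|e\|_N^2+C_*\epsilon(\|e\|_N+\epsilon)$, which implies (15). ∎

### D.3 Proof of Theorem 3

Put $C_2=4C_1+13$ and $K=2S\sqrt{4C_2+2}$. Work on the events of Lemmas 9 and 11, and take $\kappa=\epsilon^2$.

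Choose the last weight decay $\lambda_N=C_*\epsilon^2/S^2$ so that $\lambda_NS^2$ exceeds the sum of $\kappa$, $4\|b\|_N^2$ and the last term of (15). The first weight decay is the smallest $2^j\lambda_N$, $j\ge0$, that is at least $B^2/S^2$. The quantity $\mathcal M$ of Lemma 10 is then polynomial in $NL$.

For $\lambda\ge\lambda_N$, define
$$G_\lambda(W)=\tilde F(W)-\tfrac12\|y-\bar f\|_N^2=\tfrac12\|e\|_N^2-\langle y-\bar f,e\rangle_N+\tfrac\lambda2\|W\|^2.$$
Let $W\in\mathcal C_\delta$ with $\|W\|\le K$. By (15),
$$\tfrac38\|e\|_N^2+\tfrac\lambda2\|W\|^2-\lambda S^2\le G_\lambda(W)\le\|e\|_N^2+\tfrac\lambda2\|W\|^2+\lambda S^2.\tag{18}$$
Applying (9) with $\bar f(x)$ in place of $y$ gives $\langle e,V\rangle_N\ge\frac12\|e\|_N^2-4\|b\|_N^2$. Hence
$$\mathcal D(W)\ge\tfrac38\|e\|_N^2+\tfrac\lambda4\|W\|^2-(C_1+1)\lambda S^2\ge\tfrac14G_\lambda(W)-(C_1+2)\lambda S^2.$$
So $\mathcal D(W)\ge\kappa$ whenever $G_\lambda(W)\ge(C_2-1)\lambda S^2$. Lemma 10 gives
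$$G_\lambda(W^+)\le\max\big\{G_\lambda(W)-\eta\mathcal M^{-a},\ C_2\lambda S^2\big\}.\tag{19}$$

We claim that every iterate satisfies
$$\|W\|\le K/2\qquad\text{and}\qquad G_\lambda(W)\le2C_2\lambda S^2$$
for the current $\lambda$.

- At $W=0$ we have $|e|\le B$, so the claim follows from (18).
- A step has length at most $\kappa\le K/2$, so it stays in the ball of radius $K$. By (19) it preserves the bound on $G_\lambda$. Then (18) restores $\|W\|\le K/2$.
- Each stage ends with $G_\lambda\le C_2\lambda S^2$, by (19) and the length of the stage. Since $G_{\lambda/2}\le G_\lambda$, the claim survives halving $\lambda$.

At the end, (18) gives $\|e\|_N^2\le C\lambda_NS^2\le C_*\epsilon^2$. By (16) and Lemma 10(i), $\mathcal L(f_W)\le C_*\epsilon^2$.

For the last assertion, note that $K/S$ depends only on $m$ and $B$. By Section D.1 we may choose the constant $S$ so that $K\le\delta/2$. Every unprojected update then has norm at most $\delta/2$. The first bound in (1) also holds at finite width, so that update already lies in $\mathcal C_\delta$. ∎

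## E Lower Bounds

**Proof of Proposition 4.** Let $g_0(x)=(x_1,\dots,x_k)$.

*All estimators.* Add to the first coordinate of $g_0$ a sum of $\asymp t^{-d}$ disjoint smooth bumps of width $t$ and height $\pm c_1t^{\nu_g}$. For small $c_1$, the resulting maps $g$ are bounded in $H^{\nu_g}$, take values in $Q$ and satisfy $\partial_1g_1\ge\frac12$. Thus $g(x)$ has density at most $2$, and $h_0\circ g\in\mathcal F(h_0,c)$.

Since $h_0$ is bi-Lipschitz on $Q$, flipping one sign changes the target by $\asymp t^{2\nu_g+d}$ in squared $L^2$ norm, on the support of that bump. Assouad's lemma with $t=N^{-1/(2\nu_g+d)}$ gives the lower bound $c'N^{-2\nu_g/(2\nu_g+d)}$.

Keeping $g_0$ and adding bumps of height $\pm c_1t^{\nu_h}$ to $h_0$ gives $c'N^{-2\nu_h/(2\nu_h+k)}$ in the same way.

*Linear estimators.* Let $\mathcal R$ be the worst-case risk, and let $\Omega$ be large. There are $J\asymp\Omega^d$ vectors $j\in\mathbb Z^d$ with $\|j/\Omega-e_1\|_1\le\frac12$. Put
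$$g_j(x)=(j\cdot x/\Omega,x_2,\dots,x_k),\qquad h_\pm(z)=h_0(z)\pm c_1\Omega^{-\nu_h}\beta(z)\cos(2\pi\Omega z_1)\,e_1,$$
where $\beta$ is a smooth cutoff equal to $1$ on $Q$. For small $c_1$, all $h_\pm\circ g_j$ belong to $\mathcal F(h_0,c)$. The functions $\varphi_j=\sqrt2\cos(2\pi j\cdot x)$ are orthonormal.

Let $\alpha_i$ be the $(1,1)$ entry of $A_i$, and put $\mathcal S\varphi=\sum_i\alpha_i\varphi(x_i)$. The variance of the estimator, and the difference of its biases at $h_+\circ g_j$ and $h_-\circ g_j$, give
$$\mathbb E\sum_i\|\alpha_i\|_{L^2}^2\le\mathcal R,\qquad\mathbb E\|\mathcal S\varphi_j-\varphi_j\|_{L^2}^2\le C\Omega^{2\nu_h}\mathcal R.$$

Either $\mathcal R\ge\Omega^{-2\nu_h}/(4C)$, or $\mathbb E\langle\mathcal S\varphi_j,\varphi_j\rangle\ge\frac12$ for every $j$. In the second case,
$$\frac J2\le\mathbb E\sum_i\Big\langle\alpha_i,\sum_j\varphi_j(x_i)\varphi_j\Big\rangle\le\sqrt{2JN\mathcal R},$$
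so $\mathcal R\ge J/(8N)$. Taking $\Omega\asymp N^{1/(2\nu_h+d)}$ finishes the proof. ∎
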